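# The cache cost of two-way kernel matrix puncturing: a square-root law, and masks that escape it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article determines how much memory traffic the two-way puncturing method of Couillet, Chatelain and Le Bihan can save. Keeping the entries of a $p\times n$ data matrix with probability $\varepsilon_S$, and those of its Gram matrix with probability $\varepsilon_B$, multiplies the number of products by $\tau=\varepsilon_S^2\varepsilon_B$. We prove that, over a wide range of cache sizes $M$, the optimal number of memory transfers is $(1+o(1))\,n^2p\sqrt{\tau/(2M)}$. Only the square root of the arithmetic saving can therefore be realized. The lower bound covers every schedule of the usual products. It also covers programs that apply arbitrary smooth operations to their cache but keep no intermediate results outside it. For these programs, it yields as well the exact time-space trade-off $(2+o(1))n^3/\sqrt M$ of matrix multiplication. Finally, we construct masks that have the same phase transition and eigenvector alignment as Bernoulli masks and attain the full factor $\tau$, which is optimal.

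## 1. Introduction

In large dimensional learning, moving data often costs more than computing with them. Dense Gram matrices are formed efficiently because each number brought into the cache serves in many products. A sparsification method that removes products but prevents this reuse may save far less than its operation count suggests.

Reuse is well understood for dense matrices. With a cache of $M$ words, the usual product of two $n\times n$ matrices needs $\Theta(n^3/\sqrt M)$ transfers (Hong & Kung, 1981). The leading constant is $2$ (Smith et al., 2019), and it drops to $1/\sqrt2$ for a Gram matrix (Beaumont et al., 2022). These constants concern reorderings of the usual products. For unrestricted programs with read-only input, Abrahamson (1991) obtained the same order of magnitude, but to our knowledge no sharp constant is known. Saha & Ye (2024) prove related bounds for attention.

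For sparse matrices, the closest work is that of Greiner & Jacob (2010). They treat one sparse and one dense factor, up to constants, and already find a square-root dependence on the density. Ballard et al. (2013) treat two random factors, for parallel schedules that ignore the sparsity pattern. Other bounds are expressed through the number of non-zero entries (Pagh & Stöckel, 2014; Li et al., 2024), and so do not distinguish a random pattern from a structured one.

We study here the two-way punctured kernel
$$K=\Big\{\tfrac1p(X\odot S)^{\mathsf T}(X\odot S)\Big\}\odot B \tag{1}$$
of Couillet et al. (2021), in which both factors and the output are masked. These authors observed that their savings in products were lost in memory accesses, and called for better software (their Remark 3 and concluding section). We determine how far software can go, and show that changing the masks goes further. Banded masks were analyzed by Lebeau et al. (2022), but their spectral behavior differs from that of Bernoulli masks.

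We obtain three results:

1. a counting inequality on the masks gives the same lower bound, with the same constant, for the usual algorithm and for arbitrary smooth programs;
2. for Bernoulli masks, the optimal traffic is $\sqrt\tau$ times that of the dense Gram matrix, even when the program is tailored to the realized masks;
3. masks built from an affine plane reduce this factor to $\tau$, with no asymptotic change in spectral performance.

**Supplementary material.** The proofs follow the references.

## 2. The puncturing and memory models

### 2.1. Abstract model

Let $X\in\mathbb R^{p\times n}$. We identify $S$ with the set of retained positions $(a,i)$, called *variables*, and $B$ with the set of retained pairs $e=\{i,j\}$, $i\ne j$, called *entries*. The diagonal of $K$ is set to zero. A *product* is a pair $(a,e)$ with $e=\{i,j\}\in B$ and $(a,i),(a,j)\in S$. Thus $pK_e$ is the sum of $X_{ai}X_{aj}$ over the products of $e$. We write $W$ for the total number of products.

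The variables are initially in a remote memory. We consider two kinds of programs, both of which may depend arbitrarily on $S$ and $B$.

**Classical programs.** Each of the $M$ cache words holds a variable or a partial sum of one entry. A product is formed from its two variables in the cache, and starts or is added to a partial sum there. Partial sums of the same entry may be added together, stored and reloaded. The cost is the number of loads and stores needed to leave all entries in the remote memory. Its minimum is $T_{\rm cl}$.

**Smooth programs.** The cache is a vector $w_t\in\mathbb R^M$, with $w_0$ constant. At time $t=1,\dots,T$, the program reads a variable $\xi_t$ and sets
$$w_t=\Phi_t(w_{t-1},X_{\xi_t}).$$
Each entry is emitted at some time $t_e\ge1$ as $K_e=\Psi_e(w_{t_e})$ and cannot be read back. The maps $\Phi_t,\Psi_e$ are arbitrary $C^2$ functions, and correctness is required only on some non-empty open set of inputs. The minimum of $T$ is $T_{\rm sm}$.

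Smooth programs may exploit cancellations, or encode several quantities jointly in their registers. They include finite arithmetic programs with comparisons, since one branch of such a program is followed on an open set.

All parameters may depend on $n\to\infty$, and $u\ll v$ means $u/v\to0$.

**Assumption 1 (Bernoulli masks).** Each position belongs to $S$ with probability $\varepsilon_S$ and each pair belongs to $B$ with probability $\varepsilon_B$, all independently. We set $\tau=\varepsilon_S^2\varepsilon_B$.

**Assumption 2 (Cache size).**
$$\log(np)\ll\sqrt{\tau M}\ll\min\{\varepsilon_S\varepsilon_Bn,\ \varepsilon_S^2p\}.$$

The two quantities on the right are the typical numbers of products per variable and per entry. For fixed densities and $p\asymp n$, the assumption reads $\log^2n\ll M\ll n^2$. It also permits polynomially small densities.

### 2.2. Spectral clustering

The following assumption is used only for spectral statements.

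**Assumption 3 (Data model).** The densities $\varepsilon_S,\varepsilon_B\in(0,1]$ are fixed, $p/n\to c_0\in(0,\infty)$, and $X=\mu y^{\mathsf T}+Z$. Here $y\in\{\pm1\}^n$, $\|\mu\|^2\to\ell$, $\|\mu\|_\infty\to0$, and $Z$ is standard Gaussian and independent of the masks.

Some condition on $\|\mu\|_\infty$ is necessary: if $\mu$ has a single non-zero coordinate, a fraction $1-\varepsilon_S$ of the samples lose all their signal.

Let $\nu$ be the probability measure whose Stieltjes transform $m(z)$ solves
$$z=-\frac1m-\varepsilon_Sx+\frac{\varepsilon_S\varepsilon_Bx^2}{1+x},\qquad x=\frac{\varepsilon_S\varepsilon_Bm}{c_0}. \tag{2}$$
Let $\Gamma$ be the minimizer on $(0,\infty)$ of the strictly convex function
$$G(t)=\frac{\varepsilon_S\varepsilon_B(1+\varepsilon_St)}{c_0}+\frac{\varepsilon_S}{1+\varepsilon_St}+\frac{\varepsilon_B}{t(1+\varepsilon_St)},$$
and put
$$\zeta=\frac{c_0\,\ell\,G'(\ell)}{\varepsilon_S\varepsilon_B(1+\varepsilon_S\ell)}\,\mathbf 1_{\{\ell>\Gamma\}}.$$
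These are the limiting spectrum, threshold and alignment found by Couillet et al. (2021) for Bernoulli masks. Their polynomial $F(t)$ equals $c_0t^2(1+\varepsilon_St)^2G'(t)/(\varepsilon_S^4\varepsilon_B)$.

## 3. Main results

Reuse is governed by the number of products that a few variables and entries can support. For $R_1,R_2\subset S$ and $E\subset B$, define
$$\Delta(R_1,R_2,E)=\#\{(a,i,j):\ (a,i)\in R_1,\ (a,j)\in R_2,\ \{i,j\}\in E\}.$$

### 3.1. A common lower bound for both models

**Theorem 1 (From counting to memory traffic).** *Consider a sequence of masks, cache sizes $M$ and numbers $\theta,d>0$, and let $\rho=\sqrt{\theta M}$. Suppose that, uniformly in $R_1,R_2,E$,*
$$\Delta(R_1,R_2,E)\le(1+o(1))\sqrt{2\theta|R_1||R_2||E|}+o(\rho)\big(|R_1|+|R_2|+|E|\big). \tag{3}$$
*Suppose also that every entry has at most $d$ products, that $d|B|=O(W)$, and that $\rho\ll d$ and $M\ll|B|$. Then*
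$$\min\{T_{\rm cl},T_{\rm sm}\}\ge(\sqrt2-o(1))\,\frac{W}{\sqrt{\theta M}}.$$

The classical half follows the usual segment argument. The smooth half is the main difficulty, because such a program need never form any product or partial sum.

**Corollary 1 (Arbitrary masks and dense products).** *Let $1\ll M\ll n^2$.*

*(i) If $p\asymp n$ and $W\asymp n^2p$, then for any masks $\min\{T_{\rm cl},T_{\rm sm}\}\ge(\sqrt2-o(1))W/\sqrt M$.*

*(ii) The optimal smooth program for multiplying two $n\times n$ matrices makes $(2+o(1))n^3/\sqrt M$ reads.*

### 3.2. The square-root law

**Theorem 2 (Bernoulli masks).** *Under Assumptions 1–2, with probability tending to one, both $T_{\rm cl}$ and $T_{\rm sm}$ equal*
$$(1+o(1))\;n^2p\,\sqrt{\frac{\varepsilon_S^2\varepsilon_B}{2M}}.$$

Since $W\sim\tau n^2p/2$, an optimal program performs about $\sqrt{\tau M/2}$ products per transfer, against $\sqrt{M/2}$ without puncturing. As far as reuse is concerned, Bernoulli puncturing shrinks the cache by the factor $\tau$.

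**Remark 1 (Why two models).** Classical programs are restricted in their operations, and smooth programs in their use of remote memory. The two restrictions cannot be dropped together. For fixed densities and $p\asymp n$, Strassen's algorithm with remote scratch space needs only $O(M(n/\sqrt M)^{\log_27})=o(n^3/\sqrt M)$ transfers (Ballard et al., 2012).

**Remark 2 (Very small caches).** The logarithm in Assumption 2 has the right order. Take $\varepsilon_B=1$, a fixed $\varepsilon_S<1/\sqrt2$, $p\asymp n$ and $1\ll M\ll\log^2n$. Process the rows in batches of $\lfloor\frac12\log_2n\rfloor$. On one batch the columns show at most $\sqrt n$ mask patterns, so they can be arranged in $(1+o(1))n/\sqrt M$ groups of constant pattern and size at most $\sqrt M-2$. For each pair of groups, load the partial sums, read only the rows common to both, and store the sums. The total cost is $(1+o(1))\tau n^2p/\sqrt M+O(n^2p/\log n)$, which is below the value in Theorem 2.

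### 3.3. Masks that achieve the full saving

Let $q$ be a prime, $k_S=\lfloor\varepsilon_Sq\rfloor$ and $k_B=\lfloor\varepsilon_Bq\rfloor$. For $n$ a multiple of $q^2$, divide the samples into $q^2$ equal groups indexed by the plane $\mathbb F_q^2$. The *affine masks* are defined as follows.

- Two samples form an entry of $B$ when their groups are distinct and lie on a line with slope in $\{1,\dots,k_B\}$.
- Each row $a$ independently draws the image $A_a$ of $\{1,\dots,k_S\}$ under a uniform affine bijection of $\mathbb F_q$. The row is retained in the groups whose first coordinate belongs to $A_a$.

**Theorem 3 (Affine masks).** *Under Assumptions 2–3, let $K$ be built from the affine masks, with dominant eigenpair $(\lambda_1,\hat v)$. The following limits hold in probability as $n\to\infty$ and then $q\to\infty$.*

*(i) The mask densities tend to $\varepsilon_S$ and $\varepsilon_B$, $W\sim\tau n^2p/2$, and*
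$$T_{\rm cl}\sim\frac{\tau\,n^2p}{\sqrt{2M}},\qquad T_{\rm sm}\le(1+o(1))\frac{\tau\,n^2p}{\sqrt M}.$$

*(ii) The empirical spectral measure of $K$ tends to $\nu$, and $\frac1n(\hat v^{\mathsf T}y)^2\to\zeta$. If $\ell>\Gamma$, then also $\lambda_1\to G(\ell)$.*

By Corollary 1(i), no masks with this number of products have an asymptotically smaller $T_{\rm cl}$.

## 4. Practical consequences: the traffic/performance trade-off

To leading order, the three designs compare as follows.

| Masks | Products | Optimal $T_{\rm cl}$ | Threshold |
|---|---|---|---|
| None | $n^2p/2$ | $n^2p/\sqrt{2M}$ | $\sqrt{c_0}$ |
| Bernoulli | $\tau n^2p/2$ | $\sqrt\tau\,n^2p/\sqrt{2M}$ | $\Gamma$ |
| Affine | $\tau n^2p/2$ | $\tau\,n^2p/\sqrt{2M}$ | $\Gamma$ |

**Choosing the densities.** The traffic of Bernoulli masks depends only on $\tau$, so shifting sparsity between $S$ and $B$ does not help. At the value $\tau=5\cdot10^{-4}$ used by Couillet et al. (2021), a 2000-fold saving in products gives asymptotically only a 45-fold saving in traffic.

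**Choosing the masks.** Affine masks restore the factor 2000 in the limit. They need no sparse matrix software, since $K$ is assembled from dense Gram matrices whose number depends only on $q$.

## 5. Concluding remarks

Within the two models, the memory bottleneck of two-way puncturing comes from the independence of the mask entries and cannot be removed by software. That independence is not needed for the spectral performance.

The lower bounds concern the exact computation of $K$, and not procedures that estimate its eigenvectors without forming it. Theorem 3 treats one spike, gives no convergence rate, and determines $T_{\rm sm}$ only within a factor $\sqrt2$. The constant at the transition $M\asymp\log^2n$ also remains open.

# Supplementary Material

## A. Rationale

Following Hong & Kung (1981), we cut a program into segments and apply (3) to each. For a smooth program, we assign each product to a segment in which both of its variables are read. We must then show that only about $M$ entries can be in progress at once. If there were more, their Hessians would satisfy many linear relations. These relations would give large spaces of low-rank matrices supported on the masks, which (3) forbids.

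The use of Hessian ranks goes back to Abelson (1980). Random colorings of segments come from branching program lower bounds (see Beame et al., 2003).

## B. Proof of Theorem 1

The hypotheses imply $M\rho\ll Md\ll W$.

### B.1. Classical programs

We argue as in Smith et al. (2019) and Beaumont et al. (2022). Delete all operations that do not contribute to the output. For each entry, consider the maximal time intervals during which the cache holds a partial sum of it. An interval in which one of its products is formed must contain a store for this entry. Call *arrival* the start of such an interval, or the load of a variable. A program of cost $T$ has at most $T$ arrivals.

Cut the program into segments of $2M$ arrivals. Let $R$ and $E$ be the variables and entries involved in the products of one segment. Each is in the cache at the start of the segment or arrives during it, so $|R|+|E|\le3M$. Under this constraint, $|R|\sqrt{|E|}\le2M^{3/2}$. By (3), the segment forms at most
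$$\tfrac12\Delta(R,R,E)\le(\sqrt2+o(1))M\rho$$
products. Hence $W\le(T/(2M)+1)(\sqrt2+o(1))M\rho$, which gives the claim.

### B.2. Smooth programs: time scales and Hessians

Fix a small $\eta>0$ with $1/\eta$ an integer. Constants in $O(\cdot)$ do not depend on $\eta$, and $o(\cdot)$ refers to fixed $\eta$. Since $d\gg\rho$, we can choose integers $h,L$ with
$$M\ll h\ll L\sim Md/\rho,\qquad \eta L\text{ a multiple of }h.$$
Cut time into *segments* of length $h$, *epochs* of length $\eta L$ and *windows* of length $L/\eta$. Append idle reads until $T\ge W/\rho$ and the last window is complete. As $L\ll W/\rho$ and $1<\sqrt2$, it suffices to bound the length of the padded program.

Let $R_\sigma$ be the set of variables read in segment $\sigma$, and let $\bar t_e$ be the end of the epoch containing $t_e$.

- A product is *met* in $\sigma$ if both its variables lie in $R_\sigma$.
- The *date* of a product of $e$ is the end of the last segment, up to time $\bar t_e$, in which it is met. The date is $0$ if there is no such segment.
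- An entry $e$ is *pending* at a segment boundary $t<t_e$ if at least $\eta d$ of its products have date at most $t$.

Take all derivatives at one point of the open set on which the program is correct. The Hessian $H_e$ of $pK_e$ is indexed by variables. It has ones at the two positions corresponding to each product of $e$, and zeros elsewhere.

Let $\mathcal G_t$ and $\mathcal H_t$ be the spans of the gradients and of the Hessians of the coordinates of $w_t$. Both have dimension at most $M$. For a segment $\sigma$ starting at $t$, put $V_\sigma=\mathcal G_t+\mathbb R^{R_\sigma}$. By the chain rule, any $C^2$ function of $(w_t,X_{R_\sigma})$ has its gradient in $V_\sigma$ and its Hessian in $\mathcal H_t+V_\sigma\otimes V_\sigma$. By induction on segments, for any boundary $t<t_e$,
$$H_e\in H'_e+\sum_{\sigma\subset(t,\bar t_e]}V_\sigma\otimes V_\sigma\qquad\text{for some }H'_e\in\mathcal H_t. \tag{4}$$
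Moreover, all $V_\sigma$ with $\sigma\subset(t,t']$ lie in $\mathcal G_t+\mathbb R^R$, where $R$ is the set of variables read in $(t,t']$.

### B.3. Few entries can be pending

The *leading position* of a non-zero matrix is the first non-zero position of its first non-zero row.

**Lemma 1 (Meshulam, 1985).** *Let $\mathcal M$ be a linear space of real matrices of rank at most $r$. Its elements have exactly $\dim\mathcal M$ distinct leading positions, and these can be covered by $r$ rows and columns in total.*

*Proof.* The count follows from Gaussian elimination. If no such cover existed, König's theorem would give $r+1$ matrices whose leading positions lie in distinct rows and columns. Multiply row $i$ by $\epsilon^{ci}$ and column $j$ by $\epsilon^j$, with $c$ larger than the number of columns. After normalization, these matrices converge as $\epsilon\to0$ to the matrix units at their leading positions. The sum of these units has rank $r+1$, a contradiction. ∎

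**Lemma 2.** *For large $n$ and every segment boundary $t$, at most $(1+\eta)M$ entries with $\bar t_e\le t+L/\eta$ are pending at $t$.*

*Proof.* Otherwise, take a set $E$ of such entries with $(1+\eta)M<|E|\le3M$.

*Linear relations.* With $H'_e$ as in (4), the space
$$\mathcal K=\Big\{\lambda\in\mathbb R^E:\sum_e\lambda_eH'_e=0\Big\}$$
has dimension at least $\eta M$. Let $\mathcal K_{t'}$ consist of its elements supported on $\{e:\bar t_e\le t'\}$. Since $\bar t_e$ takes at most $\eta^{-2}$ values, the dimension of $\mathcal K_{t'}$ jumps by at least $\eta^3M$ at one of them. Fix this value $t'$. There is then a set $E^*\subset\{e\in E:\bar t_e=t'\}$, with $|E^*|\ge\eta^3M$, such that $\mathcal K_{t'}$ projects onto $\mathbb R^{E^*}$. By (4),
$$H(\lambda):=\sum_e\lambda_eH_e\in\sum_{\sigma\subset(t,t']}V_\sigma\otimes V_\sigma\subset V\otimes V\qquad(\lambda\in\mathcal K_{t'}), \tag{5}$$
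where $V=\mathcal G_t+\mathbb R^R$ has dimension at most $2L/\eta$.

The entries of $E^*$ are pending, so at least $\eta^4Md$ of their products are met in no segment of $(t,t']$. We show that this is impossible.

*Coloring.* Color the segments of $(t,t']$ red or blue. Let $U_1$ be the variables read in no blue segment, and $U_2$ those read in no red segment. Call a product *split* if one of its variables is in $U_1$ and the other is in $U_2$.

Each $V_\sigma$ has dimension at most $M$ after restriction to one of $U_1,U_2$. By (5), the $U_1\times U_2$ submatrix of $H(\lambda)$ therefore has rank at most
$$r=\frac{ML}{\eta h}=o(L).$$
This submatrix is block diagonal, with one block for each data row $a$. Let $\mathcal M_a$ be the space of $a$-th blocks as $\lambda$ ranges over $\mathcal K_{t'}$. A generic $\lambda$ maximizes the ranks of all blocks at once, so their maximal ranks sum to at most $r$. Fix an order on the variables. By Lemma 1, the leading positions of all the $\mathcal M_a$ are covered by rows and columns indexed by a set $C$ of at most $r$ variables.

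Each leading position has the form $((a,i),(a,j))$ with $\{i,j\}\in E$. Its row index is the first non-zero coordinate of the column through it, and this column belongs to the restriction of $V$ to $U_1$. All these row indices thus lie in a set $R_1$ with $|R_1|\le\dim V$. Likewise, the column indices lie in a set $R_2$ with $|R_2|\le\dim V$. By (3),
$$\sum_a\dim\mathcal M_a\le\Delta(C,R_2,E)+\Delta(R_1,C,E)=O\big(\rho\sqrt{rL/\eta}\big)+o(\rho L)=o(Md).$$

If the product $(a,e)$ is split, then $\lambda_e$ appears in the $a$-th block. The coordinates $(\lambda_e)_{e\in E^*}$ are free, so $\dim\mathcal M_a$ is at least the number of split products of $E^*$ in row $a$. Consequently, *uniformly over colorings, only $o(Md)$ products of $E^*$ are split.*

*Counting the products that are not met.* Fix an integer $J$. The products of $E^*$ not met in $(t,t']$ are of three kinds.

1. One variable is not read in $(t,t']$. The all-blue coloring splits all these products, so there are $o(Md)$ of them.
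2. Both variables are read, each in at most $J$ segments. The two sets of segments are disjoint, so a uniform random coloring splits the product with probability at least $4^{-J}$. There are $4^Jo(Md)$ such products.
3. Both variables are read, and one is read in more than $J$ segments. At most $L/(\eta J)$ variables are read that often. By (3), there are $O(Md/(\eta\sqrt J))+o(Md)$ such products.

For $J$ large in terms of $\eta$, and then $n$ large, the total is less than $\eta^4Md$. This is the required contradiction. ∎

### B.4. Collecting the terms

First discard every entry that is pending at the start of the window in which it is emitted. By Lemma 2, there are at most $2M$ of these per window. Together they have at most $2Md\,\eta T/L=O(\eta\rho T)$ products.

For each remaining entry, keep a product if at least $\eta d$ products of that entry have a date no later than its own. This discards at most $\eta d|B|=O(\eta W)$ further products.

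Consider a kept product of $e$, with date $t$. Then $t$ is later than the start of the window of $e$, since otherwise $e$ would have been discarded. So the product is met in the segment $\sigma$ ending at $t$, and $\bar t_e\le t+L/\eta$. If $t<t_e$, then $e$ is pending at $t$. If $t\ge t_e$, then $e$ is emitted in the epoch of $\sigma$.

The entries of the kept products dated at the end of $\sigma$ thus form a set $E_\sigma$ with
$$|E_\sigma|\le(1+\eta)M+\#\{\text{entries emitted in the epoch of }\sigma\}.$$
Averaged over segments, the last term equals $\eta L|B|/T=O(\eta M)$, because $T\ge W/\rho$. By (3) and the concavity of the square root, the number of kept products is at most
$$\sum_\sigma\tfrac12\Delta(R_\sigma,R_\sigma,E_\sigma)\le(1+O(\eta)+o(1))\frac{\rho T}{\sqrt2}.$$
Altogether, $(1-O(\eta))W\le(1+O(\eta)+o(1))\rho T/\sqrt2$. Letting $n\to\infty$ and then $\eta\to0$ proves Theorem 1. ∎

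## C. Proofs of Theorem 2 and Corollary 1

### C.1. The counting inequality

Let $0<\eta\le1$ and $\kappa=4\eta^{-1}\log(np)$. A sum $Y$ of independent variables in $[0,2]$ satisfies $\mathbb P(Y\ge(1+\eta)\mathbb EY+u)\le e^{-\eta u/2}$. By a union bound, with probability tending to one, all $A\subset[p]$ and $U,U'\subset[n]$ satisfy
$$|S\cap(A\times U)|\le(1+\eta)\varepsilon_S|A||U|+\kappa(|A|+|U|), \tag{6}$$
$$\#\{(i,j)\in U\times U':\{i,j\}\in B\}\le(1+\eta)\varepsilon_B|U||U'|+\kappa(|U|+|U'|). \tag{7}$$
By Assumption 2, we may let $\eta\to0$ slowly enough that $\kappa\ll\sqrt{\tau M}$.

Given $R_1,R_2,E$, let $r_i$ and $r'_i$ count the variables of $R_1$ and $R_2$ in column $i$. Consider the ordered pairs $(i,j)$ with $\{i,j\}\in E$. Group those with $r_i\le r'_j$ according to $i$, and apply (6) to the $r_i$ rows of $R_1$ in column $i$ and the corresponding columns $j$. Group the other pairs according to $j$ in the same way. This gives
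$$\Delta(R_1,R_2,E)\le(1+\eta)\varepsilon_S\sum_{(i,j)}\min(r_i,r'_j)+\kappa(|R_1|+|R_2|+2|E|).$$

For $s\ge1$, put $U_s=\{i:r_i\ge s\}$ and $U'_s=\{j:r'_j\ge s\}$. The sum of minima equals the sum over $s$ of the number of our pairs in $U_s\times U'_s$. This number is bounded both by $2|E|$ and by (7), hence by
$$\sqrt{2(1+\eta)\varepsilon_B|E||U_s||U'_s|}+\kappa(|U_s|+|U'_s|).$$
Since $\sum_s|U_s|=|R_1|$ and $\sum_s|U'_s|=|R_2|$, the Cauchy–Schwarz inequality gives (3) with $\theta=\tau$.

By Chernoff's bound, all entries have $(1+o(1))\varepsilon_S^2p$ products, $|B|\sim\varepsilon_Bn^2/2$ and $W\sim\tau n^2p/2$. Theorem 1 applies with $d=2\varepsilon_S^2p$ and proves the lower bound of Theorem 2.

### C.2. A matching program

We use triangular tiles, as Beaumont et al. (2022) do for dense matrices. Fix an integer $k\ge2$ and $\eta\in(0,1)$. Divide the columns into groups of size at most $g=\lfloor(1-\eta)\sqrt{2M/\varepsilon_B}/k\rfloor$. Both $g$ and the number $\lceil n/g\rceil$ of groups tend to infinity.

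For fixed $k$, the pairs of a set of size $u\to\infty$ can be covered by $(1+o(1))u^2/(k(k-1))$ subsets of size $k$ (Erdős & Hanani, 1963). Apply this to the groups, and call the union of the groups in one subset a *tile*.

With probability tending to one, every tile contains at most $(1-\eta)M$ entries and $(1+o(1))\varepsilon_Spkg$ variables. Each of its rows contains at most $2\varepsilon_Skg+O(\log np)=o(M)$ variables. We can therefore hold the partial sums of a tile in the cache and read its variables once, row by row. The number of reads is at most
$$(1+o(1))\,\frac{k}{(k-1)(1-\eta)}\;n^2p\sqrt{\frac{\tau}{2M}},$$
and the $|B|$ final stores are negligible. This program is both classical and smooth. Letting $k\to\infty$ and $\eta\to0$ proves Theorem 2. ∎

### C.3. Proof of Corollary 1

All masks satisfy (6)–(7) with $\varepsilon_S=\varepsilon_B=1$ and $\eta=\kappa=0$, and so satisfy (3) with $\theta=1$. Theorem 1 with $d=p$ gives (i).

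Matrix multiplication corresponds to a full $S$ and a complete bipartite $B$. Apply the Loomis–Whitney inequality to each of the two orientations of the pairs, and then Cauchy–Schwarz. This gives $\Delta\le\sqrt{|R_1||R_2||E|}$, which is (3) with $\theta=1/2$. Theorem 1 with $W=n^3$ and $d=n$ gives the lower bound in (ii). Square tiles of side $\lfloor\sqrt M\rfloor-2$ attain it. ∎

## D. Proof of Theorem 3

Put $N=q^2$ and $g=n/N$. Here $o(1)$ refers to $n\to\infty$ with $q$ fixed and large.

### D.1. Memory traffic

The densities tend to $k_S/q$ and $k_B(q-1)/q^2$, and
$$W=\frac{k_Bk_S(k_S-1)}{2q^3}\,n^2p.$$
Fix one of the $q(q-1)$ affine bijections and one of the $k_Bq$ lines with an allowed slope. The rows that drew this bijection retain the same $k_S$ groups of the line. They thus form a dense matrix with $k_Sg$ columns. Each product belongs to exactly one of these matrices.

Compute the required entries of their Gram matrices by Section C.2 with densities one, and add the results. The cost is at most
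$$(1+o(1))\,k_Bq\,\frac{(k_Sg)^2p}{\sqrt{2M}}+O_q(n^2)\le(1+o(1))\frac{\tau n^2p}{\sqrt{2M}}.$$
Corollary 1(i) matches this as $q\to\infty$.

Each pair of adjacent groups also defines a dense matrix product over their common rows. Square tiles compute all these products with $(2+o(1))W/\sqrt M$ reads and no intermediate stores. This proves (i).

### D.2. Spectrum of the masks

Changing the signs of the columns of $X$, we may assume $y=1_n$. Put $v=1_n/\sqrt n$.

Let $\bar B$ be the adjacency matrix of the groups. The characters of $\mathbb F_q^2$ diagonalize it, and its eigenvalues on non-constant characters are $q-k_B$ or $-k_B$. Let $s_a\in\{0,1\}^N$ indicate the groups retained by row $a$, and let $B_a=\operatorname{diag}(s_a)\bar B\operatorname{diag}(s_a)$.

The graph $B_a$ is regular of degree $\lambda_*=k_B(k_S-1)$ on $k_Sq$ vertices. By interlacing, its other eigenvalues lie in $[-q,q]$. Furthermore,
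$$\operatorname{tr}B_a=0,\qquad \operatorname{tr}B_a^2=k_Sq\lambda_*,\qquad \big\|\mathbb E\,s_as_a^{\mathsf T}-\varepsilon_S^21_N1_N^{\mathsf T}\big\|=O(q).$$
The last estimate holds because affine bijections act transitively on ordered pairs of distinct points.

For $m\in\mathbb C$, define
$$\Theta_a=B_a\Big(I+\frac m{c_0N}B_a\Big)^{-1}.$$
By translation invariance, $\mathbb E\Theta_a$ has a constant diagonal, say $\alpha$, and $\mathbb E\Theta_a1_N=N\beta1_N$ for some $\beta$. Apply the identity $\frac\lambda{1+u\lambda}=\lambda-u\lambda^2+\frac{u^2\lambda^3}{1+u\lambda}$ to the eigenvalues of $B_a$, and separate $\lambda_*$ from the others. With $x$ as in (2), and uniformly on compact sets where $x\ne-1$, we get
$$\alpha=-\varepsilon_Sx+\frac{\varepsilon_S\varepsilon_Bx^2}{1+x}+O(1/q),\qquad \Big\|\frac{\mathbb E\Theta_a}N-\frac\tau{1+x}\frac{1_N1_N^{\mathsf T}}N\Big\|=O(1/q). \tag{8}$$
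In particular, $\beta=\tau/(1+x)+O(1/q)$.

### D.3. The resolvent

We use the leave-one-out method of Silverstein & Bai (1995), with updates of rank $N$. Let $U_a\in\mathbb R^{n\times N}$ have as its $I$-th column the restriction of row $a$ of $X/\sqrt p$ to group $I$. Then $K=\sum_aU_aB_aU_a^{\mathsf T}$.

Fix $z$ with $\Im z$ large. Let $Q=(K-zI)^{-1}$, let $Q_a$ be the same resolvent without term $a$, and evaluate $\Theta_a$ at $m=\frac1n\mathbb E\operatorname{tr}Q$. The resolvent identity gives
$$QU_aB_a=Q_aU_a\hat\Theta_a,\qquad Q_a-Q=Q_aU_a\hat\Theta_aU_a^{\mathsf T}Q_a, \tag{9}$$
where
$$\hat\Theta_a=B_a(I+U_a^{\mathsf T}Q_aU_aB_a)^{-1}=B_a-B_aU_a^{\mathsf T}QU_aB_a.$$
The last expression shows that $\hat\Theta_a$ has bounded moments.

By symmetry, the normalized trace of $Q$ on each group has mean $m$. It concentrates, since changing one row changes $K$ by a matrix of rank at most $2N$. Concentration of Gaussian quadratic forms and $\|\mu\|_\infty\to0$ then give $U_a^{\mathsf T}Q_aU_a-\frac m{c_0N}I\to0$ in $L^4$. Hence $\hat\Theta_a-\Theta_a\to0$ in $L^2$, uniformly in $a$.

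For a deterministic unit vector $w$, (9) gives
$$1+z\,\mathbb E\,w^{\mathsf T}Qw=\sum_a\mathbb E\,w^{\mathsf T}Q_aU_a\hat\Theta_aU_a^{\mathsf T}w.$$
All $L^r$ norms of $U_a^{\mathsf T}w$ and $U_a^{\mathsf T}Q_aw$ are $O_{q,r}(p^{-1/2}+|\mu_a|)$, and $\sum_a(p^{-1}+\mu_a^2)$ is bounded. Replacing $\hat\Theta_a$ by $\Theta_a$ therefore costs $o(1)$. The matrices $Q_a,U_a,\Theta_a$ are independent, and
$$\mathbb E\,U_a\Theta_aU_a^{\mathsf T}=\frac\alpha pI+\frac{\mu_a^2}p\,Y(\mathbb E\Theta_a)Y^{\mathsf T},$$
where $Y\in\{0,1\}^{n\times N}$ records group membership. By (9), replacing $Q_a$ by $Q$ after this averaging also costs $o(1)$. These errors are uniform in $w$.

The matrix $Y(\mathbb E\Theta_a)Y^{\mathsf T}$ has rank at most $N$ and maps $v$ to $n\beta v$. Average over an orthonormal basis of vectors $w$, and separately take $w=v$. With $m_v=\mathbb E\,v^{\mathsf T}Qv$, we obtain
$$1+zm=\alpha m+o(1),\qquad 1+zm_v=(\alpha+\ell\beta/c_0)\,m_v+o(1).$$
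By (9) and the Efron–Stein inequality, the variance of $v^{\mathsf T}Qv$ is $O_q(\sum_a(p^{-1}+\mu_a^2)^2)=o(1)$.

For large $\Im z$, the limiting equation for $m$ is a contraction on $|m|\le c_0/2$. By (8), the empirical spectral measure thus tends to $\nu$. Likewise, the spectral measure of $K$ at $v$ tends to a probability measure $\nu_v$ with Stieltjes transform
$$m_v(z)=\Big(\frac1{m(z)}+\frac{\ell\tau}{c_0(1+x)}\Big)^{-1}.$$

Substitute $x=-1/(1+\varepsilon_St)$. Equation (2) becomes $z=G(t)$, and
$$m_v=\frac{c_0\,t}{\varepsilon_S\varepsilon_B(1+\varepsilon_St)(\ell-t)}.$$
Since $G'>0$ on $(\Gamma,\infty)$, these formulas continue both transforms from infinity along $(G(\Gamma),\infty)$. The only possible pole of $m_v$ is at $t=\ell$, and it has mass $\zeta$. There is no atom at $G(\Gamma)$, because $G(t)-G(\Gamma)=O((t-\Gamma)^2)$. Therefore
$$\nu_v\big|_{[G(\Gamma),\infty)}=\zeta\,\delta_{G(\ell)}. \tag{10}$$
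Also, $m'(z)\to\infty$ as $z\downarrow G(\Gamma)$, so $G(\Gamma)$ belongs to the support of $\nu$. Thus $\lambda_1$ is asymptotically at least $G(\Gamma)$, and (10) proves (ii) when $\ell\le\Gamma$.

### D.4. At most one eigenvalue above the edge

Gordon's (1985) inequality compares two centered Gaussian arrays with equal variances and equal covariances within each row. If the first has larger covariances between different rows, then after any common deterministic shift its minimum over rows of the row maximum is stochastically larger.

Let $Z_I\in\mathbb R^{p\times g}$, $h_I\in\mathbb R^p$, $\gamma_I\in\mathbb R^g$ and $\gamma_0\in\mathbb R$ be independent standard Gaussians, and let $\mathcal A\subset\mathbb R^p$ be closed. Compare
$$w^{\mathsf T}(Z_Iu-\xi)+\gamma_0\qquad\text{and}\qquad w^{\mathsf T}(h_I-\xi)+\gamma_I^{\mathsf T}u,$$
with rows indexed by $(u,\xi)$, where $u,w$ are unit vectors and $\xi\in\mathcal A$. The covariances differ by $(1-u^{\mathsf T}u')(1-w^{\mathsf T}w')\ge0$. Restricting to $\gamma_0\le0$ gives
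$$\mathbb P(\exists\,\|u\|=1:\ Z_Iu\in\mathcal A)\le2\,\mathbb P\big(\operatorname{dist}(h_I,\mathcal A)\le\|\gamma_I\|\big). \tag{11}$$

Now let $u\perp v$ be a unit vector of $\mathbb R^n$, and let $Z_I$ be the noise in group $I$. Write $u_I=r_I\bar u_I$ with $\|\bar u_I\|=1$, and put $b_I=1_g^{\mathsf T}u_I$. Then $\|r\|=1$, $b\perp1_N$ and $\|b\|^2\le g$. With $\xi_{aI}=(Z_I\bar u_I)_a$,
$$u^{\mathsf T}Ku=\frac1p\sum_a(\mu_ab+r\odot\xi_a)^{\mathsf T}B_a(\mu_ab+r\odot\xi_a). \tag{12}$$
Maximize over all $r,b$ satisfying these three constraints. Conditionally on the masks, apply (11) to each group in turn. At the price of a factor $2^N$ in probability, it suffices to bound (12) for $\xi=h+\delta$, where column $I$ of $\delta$ has norm at most $\|\gamma_I\|$. With probability tending to one, this implies $\sum_a\|r\odot\delta_a\|^2\le(1+o(1))g$.

Take the real value $m<0$ corresponding to $t=\Gamma$, and set $\vartheta=-c_0N/m$. Since $x\in(-1,0)$, we have $B_a\prec\vartheta I$ for large $q$. Completing the square gives, for all vectors $\chi,\chi'$,
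$$(\chi+\chi')^{\mathsf T}B_a(\chi+\chi')\le\vartheta\|\chi'\|^2+\chi^{\mathsf T}\Theta_a\chi.$$
So (12) is at most
$$-\frac1m+\frac1p\sum_a(\mu_ab+r\odot h_a)^{\mathsf T}\Theta_a(\mu_ab+r\odot h_a)+o(1).$$
As $N$ is fixed and $\|\mu\|_\infty\to0$, the law of large numbers applies uniformly in $r$ and $b$. The last expression equals
$$-\frac1m+\alpha+\frac\ell p\,b^{\mathsf T}(\mathbb E\Theta_a)b+o(1)=G(\Gamma)+O(1/q)+o(1),$$
where we used (8) and $b\perp1_N$.

By the Courant–Fischer theorem, the second eigenvalue of $K$ is asymptotically at most $G(\Gamma)$. When $\ell>\Gamma$, the atom in (10) must therefore be carried by the dominant eigenvector alone. Hence $\lambda_1\to G(\ell)$ and $(\hat v^{\mathsf T}v)^2\to\zeta$, which completes the proof. ∎
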